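# Artefacts of automatic differentiation without random initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte and Pauwels proved that mini-batch SGD driven by automatic differentiation accumulates only at Clarke critical points, for almost every step scale and almost every initialization. The excluded initializations are not explicit and can be dense. We treat *every* initialization. For all but countably many scales, an artificial limit point requires a branching test of the program to vanish at the initial point. For the usual power schedules it requires much more: the initial point and the limit point must lie in a common invariant analytic set. After a generic linear perturbation of the loss, no initialization has to be excluded. For piecewise polynomial losses and irrational step exponents, no scale has to be excluded either.

## 1 Introduction

Automatic differentiation (AD) of a program with branches can return a vector which is not a subgradient. Let $g_i$ be the output of AD for a loss $f_i:\mathbb R^p\to\mathbb R$. We consider the minimization of $J=\frac1n\sum_{i=1}^nf_i$ by

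$$x_{k+1}=x_k-\gamma_k\,g_{I_k}(x_k),\qquad \gamma_k=c\,\alpha_k,\qquad g_I=\frac1{|I|}\sum_{i\in I}g_i. \tag{1}$$

The batches $I_k$ are independent and uniform among the nonempty subsets of $\{1,\dots,n\}$. We call $(\alpha_k)$ the *schedule* and $c>0$ the *scale*. An accumulation point $\bar x$ is *artificial* if $0\notin\partial^cJ(\bar x)$, where $\partial^c$ is the Clarke subdifferential.

The main result of Bolte and Pauwels [1, Theorem 4] concerns bounded runs on elementary log-exp selections, with $\alpha_k=o(1/\log k)$. It says that for almost all $c$ and almost all $x_0$, there is almost surely no artificial accumulation point. This certifies no given initialization. It also says nothing about an initialization rule that sets one bias to zero, since such a rule is supported on a null set.

### 1.1 Which initializations are safe?

Three small programs show what a theorem about every $x_0$ must take into account. Each has an extra branch at one point, which changes the output of AD but not the loss.

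**Example 1: bad initializations can be dense.** Take $f_1=(x-2)^2/2$ and $f_2=(x+2)^2/2$, with constant branches at $x=1$. The noncritical point $1$ is then absorbing. Let $\gamma_k=c/(k+1)$ with $0<c<1$, and set $\pi_k=\prod_{j<k}(1-\gamma_j)$. Using only the batches $\{1\}$ and $\{1,2\}$, we have until absorption

$$(x_k-1)/\pi_k=x_0-1+\sum_{j<k}\pm\,\gamma_j/\pi_{j+1},$$

with arbitrary signs. The weights $\gamma_j/\pi_{j+1}\asymp j^{c-1}$ tend to zero and are not summable, so these signed sums are dense in $\mathbb R$. Hence, for each $c$, a dense set of initializations is absorbed with positive probability. The initialization $x_0=1$ is bad for all $c$.

**Example 2: a schedule can resonate.** Take $n=1$ and $J=|x+1|$, with the branch $1-x$ at $x=0$. Let $x_0=0$ and $\alpha_{2m}=\alpha_{2m+1}=1/(m+1)$. For every $c$ we get $x_{2m}=0$ and $x_{2m+1}=\gamma_{2m}$. The run converges to the noncritical point $0$, although no branch has a zero derivative.

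**Example 3: a scale can resonate.** Take $n=1$ and $J=(1+x)^2/2$, with the branch $\frac12-x$ at $x=0$. Let $x_0=0$ and $\gamma_k=1/(k+1)$. Since $\gamma_k=\gamma_{k+1}(1+\gamma_k)$, we again get $x_{2m}=0$ and $x_{2m+1}=\gamma_{2m}$.

### 1.2 Contribution and related work

**An explicit exceptional set.** The zero set $Z$ of the branching tests is closed, has dimension less than $p$, and does not depend on the steps. Every $x_0\notin Z$ is safe for all but countably many scales (Theorem 1(i)). This implies the Clarke criticality assertion of [1, Theorem 4]. Theorem 3 is a version for general semialgebraic losses.

**Arbitrary initializations.** For the schedules $k^{-a}$, $0<a\le1$, the behavior of Example 2 is impossible. Apart from countably many scales, the only obstruction is an invariant set, as in Example 1 (Theorem 1(ii)). This is the main technical result. Theorem 1(iii) removes the exceptional scales for two classes of schedules.

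**Generic losses.** After a generic linear perturbation, invariant sets are harmless and Clarke criticality holds from every initialization (Theorem 2).

**Related work.** Avoidance of artefacts goes back to Bianchi, Hachem and Schechtman [3] and to [1]. It was extended to continuous sampling [4], momentum [5], Adam-type methods [6], piecewise analytic programs [7] and piecewise smooth losses [8]. Several of these settings are wider than ours, but all these results need a generic initialization. Huot et al. [7] also show that any fixed initialization can be defeated by a suitable program. Convergence of the whole sequence is a separate question [9, 10], which we do not address.

The closest precedent for Proposition 1 is Razborov [11, Appendix A]. He freezes the activation patterns of a shallow network to show that gradient descent from a regular point stays regular for almost all labels. Proposition 2 is in the spirit of the zero-density forms of the dynamical Mordell–Lang problem [12, 13]. Those concern the iterates of one map, whereas our maps switch arbitrarily and depend on time. Its proof uses Furstenberg's correspondence principle [14], pole counting as in rational summation [15], and Hironaka's division with parameters [16]. Linear perturbations are a standard model of genericity [17].

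**Notations.** We write $\operatorname{cl}$ for closure and $\operatorname{conv}$ for convex hull. Definable means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. A subset of $\mathbb N$ has *Banach density zero* if its largest intersection with an interval of length $L$ has $o(L)$ elements. The proofs are in the appendices.

## 2 Tests and traps

We use the class of [1]. An *elementary function* is a function defined on all of $\mathbb R^p$ by a finite expression in affine maps, $+,-,\times,/$, $\exp$ and $\log$. Such functions are analytic and definable. The class is stable under composition and differentiation.

Except in Theorem 3, each $f_i$ is an *elementary selection*: it is continuous and $f_i(x)=f_{i,s_i(x)}(x)$, with finitely many elementary *pieces* $f_{i,j}$. The index $s_i(x)$ is determined by the signs of finitely many elementary functions. AD returns $g_i(x)=\nabla f_{i,s_i(x)}(x)$ [1, Theorem 2]. Put $s=(s_1,\dots,s_n)$ and $g=\frac1n\sum_ig_i$.

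**Definition 1 (Tests and ties).** The *tests* are the functions whose signs determine $s$, omitting those that vanish identically. A *tie* is a zero of a test. The set of ties is denoted by $Z$.

Outside $Z$, the index $s$ is locally constant and $g=\nabla J$.

**Example.** For a ReLU network with one hidden layer and quadratic or logistic loss, the tests are the preactivations. One forward pass decides whether $x_0\notin Z$, and this condition allows zero biases and a zero output layer. In deeper networks, the tests are the preactivations under all activation patterns of the earlier layers. Zero biases then put $x_0$ in $Z$.

For a value $b$ of $s$, we freeze the branches and set

$$J_b=\frac1n\sum_{i=1}^nf_{i,b_i},\qquad G_{b,I}=\frac1{|I|}\sum_{i\in I}\nabla f_{i,b_i},\qquad \Phi^b_{I,\tau}(x)=x-\tau G_{b,I}(x).$$

**Definition 2 (Traps).** For a test $h$, the *trap* $W_{h,b}$ is the largest subset of $\{h=0\}$ that is mapped into itself by $\Phi^b_{I,\tau}$ for all batches $I$ and all $\tau\in\mathbb R$. It is *active at $x$* if $x\in\operatorname{cl}(W_{h,b}\cap\{s=b\})$.

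There are finitely many traps. They are closed and definable (Lemma 1), and they depend only on the program.

**Remark.** If $y\in W_{h,b}$ and $s(y)=b$, then $h$ vanishes on each of the lines $y+\mathbb Rg_I(y)$. So no trap is active anywhere if, whenever a test $h$ vanishes at a point $y$, some sample satisfies $\langle\nabla h(y),g_i(y)\rangle\ne0$. The only nonempty trap in Example 1 is $\{1\}$. All traps in Examples 2 and 3 are empty.

## 3 How a run meets the ties

The results of this section hold for every sequence of batches and need no boundedness. Throughout, $\varphi$ is an elementary function.

**Proposition 1 (Ties are inherited).** Fix $x_0$ and a positive schedule. There is a countable set $C(\varphi)$ such that, for $c\notin C(\varphi)$, all batch sequences and all $k$,

$$\varphi(x_k)=0\ \Longrightarrow\ \varphi(x_0)=0 .$$

**Remark.** The proof applies to any recursion $x_{k+1}=x_k-cU_k$ in which $U_k$ is chosen among finitely many globally analytic functions of the iterates and AD outputs so far. This includes momentum, sign methods, and Adam with $\varepsilon$ under the square root, with their buffers initialized at zero.

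To handle $x_0\in Z$, we study the times at which a run can leave a zero set.

**Definition 3 (Exits).** An index $k$ is a *$\varphi$-exit* if $\varphi(x_k)=0$ but $\varphi$ does not vanish identically on $x_k+\mathbb Rg_{I_k}(x_k)$.

A schedule is *admissible* if $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\alpha_k=o(1/\log k)$. It is a *power schedule* if moreover $\alpha_k=(k+\kappa)^{-a}$ for all large $k$, with $\kappa\in\mathbb R$ and $0<a\le1$.

**Proposition 2 (Exits are rare).** Fix $x_0$ and a power schedule. For $c\notin C(\varphi)$ and every batch sequence, the $\varphi$-exits have Banach density zero.

The exceptional scales disappear in either of the following situations.

* **(G1)** The schedule is a typical draw of independent variables $\alpha_k$ with densities, which almost surely form an admissible sequence. Here typical means outside a null set that depends on neither $x_0$ nor $c$. For instance, $\alpha_k$ may be uniform on $[\frac1{k+1},\frac2{k+1}]$.
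* **(G2)** The pieces and tests are polynomials, and the schedule is a power schedule with irrational exponent.

Deep ReLU networks with quadratic or hinge loss have polynomial pieces and tests.

**Proposition 3 (No exceptional scale).** Assume (G1), or assume (G2) with $\varphi$ polynomial. For every $x_0$, every $c>0$ and every batch sequence, the $\varphi$-exits have Banach density zero. Under (G1) there are at most $p+2$ of them.

## 4 Convergence from arbitrary initializations

In this section, assertions about limits hold almost surely on the event that $(x_k)$ is bounded.

**Theorem 1 (Artefacts require traps).** Let $x_0\in\mathbb R^p$ be arbitrary. In each of the following cases, $J(x_k)$ converges.

(i) Let the schedule be admissible. For all but countably many $c$, every artificial accumulation point $\bar x$ satisfies $h(\bar x)=h(x_0)=0$ for some test $h$. If $x_0\notin Z$, no iterate is a tie and all accumulation points are Clarke critical.

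(ii) Let the schedule be a power schedule. For all but countably many $c$, and every artificial accumulation point $\bar x$, some trap is active at $\bar x$ and contains $x_0$.

(iii) Assume (G1) or (G2). For every $c>0$, and every artificial accumulation point $\bar x$, some trap is active at $\bar x$.

The pairs $(x_0,c)$ from which a tie can be reached form a Borel set. So (i) and Fubini's theorem give back the almost everywhere statement of [1].

**Remark (On the restrictions).** By Example 1, traps cannot be ignored, and the exceptional scales in (i) and (ii) must depend on $x_0$. By Example 2, (ii) fails for general admissible schedules. By Example 3, (iii) fails for the exponent $a=1$. We do not claim that every trap causes an artefact.

**Theorem 2 (Generic losses have no bad initialization).** There is a definable set $B\subset\mathbb R^p$ of dimension less than $p$ with the following property. Fix $v\notin B$, and subtract $\langle v,\cdot\rangle$ from every loss and every piece. Then all accumulation points of (1) are Clarke critical for $J-\langle v,\cdot\rangle$:

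* for every $x_0$ and all but countably many $c$, if the schedule is a power schedule;
* for every $x_0$ and every $c>0$, under (G1) or (G2).

The perturbation is fixed first, so $x_0$ may be chosen with knowledge of it. The perturbation does not remove artificial critical points either. In Example 2, zero remains a convex combination of the AD outputs near the origin for all $|v|<1$.

Pieces such as the Euclidean norm are not globally analytic. For algebraic singularities of this kind, we still obtain a closed exceptional set.

**Theorem 3 (Semialgebraic losses).** Let each $f_i$ be locally Lipschitz and semialgebraic, and let $g_i$ be a semialgebraic selection of a semialgebraic conservative field for $f_i$. There is a nonzero polynomial $h$, depending only on these data, with the following property. For every admissible schedule, every $x_0$ with $h(x_0)\ne0$, and all but countably many $c$, the values $J(x_k)$ converge and all accumulation points are Clarke critical.

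## 5 Conclusion

Random initialization is not needed to protect SGD from the artefacts of AD. With a power schedule and a generic scale, an artefact can survive only through an invariant set containing the initial point, and for generic losses it cannot survive at all. We leave open the extension of Theorem 1(ii) to pieces that are not globally analytic, and to momentum methods.

## Broader impact

The guarantees apply to deterministic and structured initializations. Like those of [1], they assume exact real arithmetic and do not describe the effect of rounding.

## Appendix A. Auxiliary results

### A.1 Results used from the literature

**Definable sets** [18, 19]. A definable set is a finite union of connected definable analytic manifolds. Definable maps do not increase dimension, and they preserve it when their fibers are finite. Definable relations admit definable selections. A definable map on an open set is $C^2$ on a dense open subset. A nonzero definable analytic function on an interval has finitely many zeros. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

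**Conservative fields.** A locally bounded set-valued map $D$ with closed graph and nonempty values is *conservative* for $J$ if, along every absolutely continuous curve and for almost every $t$,

$$\tfrac{d}{dt}J(x(t))=\langle w,\dot x(t)\rangle\quad\text{for all }w\in D(x(t)). \tag{2}$$

Conservativity is preserved by sums and convex hulls, and $D=\{\nabla J\}$ almost everywhere. If $J$ and $D$ are definable, then $J(\{x:0\in D(x)\})$ is finite [2]. For elementary selections,

$$D(x)=\operatorname{conv}\{\nabla J_b(x):J_b(x)=J(x)\}$$

is definable and conservative [1, Theorem 3], and it contains $g(x)$.

**Stochastic approximation.** Let the schedule be admissible. A sequence $(e_k)$ is *negligible* if, for every $T>0$,

$$\lim_{k\to\infty}\ \sup\Big\{\Big\|\sum_{j=k}^{m}\gamma_je_j\Big\|:\ \sum_{j=k}^{m}\gamma_j\le T\Big\}=0 .$$

A set of indices is negligible if its indicator is. We use two facts.

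* **(S1)** A uniformly bounded martingale difference sequence is almost surely negligible [20, Proposition 4.4].
* **(S2)** Let $H$ be locally bounded, with closed graph and nonempty convex values, and let $\Gamma=\{x:0\in H(x)\}$. Assume that $J(\Gamma)$ has empty interior. Assume that solutions of $\dot x\in-H(x)$ satisfy $J(x(t))\le J(x(0))$ for $t>0$, strictly if $x(0)\notin\Gamma$. If $x_{k+1}\in x_k-\gamma_k(H(x_k)+e_k)$ is bounded and $(e_k)$ is negligible, then $J(x_k)$ converges and all accumulation points lie in $\Gamma$ [21, Proposition 1.3, Theorem 3.6, Proposition 3.27].

The growth condition of [21] is met after multiplying $H$ by a positive continuous function equal to $1$ on a ball containing the run. This only reparametrizes the solutions.

For a power schedule, a set of Banach density zero is negligible. Indeed, given $\epsilon>0$, choose $L$ so that every interval of length $L$ contains at most $\epsilon L$ of its elements. Cut $[k,m]$ into blocks of length $L$. The steps eventually decrease, so the weight of the set in each block is at most $\epsilon$ times the total weight of the preceding block. The supremum above is thus at most $L\gamma_k+\epsilon T$.

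### A.2 Equations of traps, and a reduced field

Let $\mathcal F_{h,b}$ be the smallest family containing $h$ and stable under $\varphi\mapsto\varphi\circ\Phi^b_{I,\tau}$ for all $I$ and all rational $\tau$. It is a countable family of elementary functions, which are polynomials under (G2). Let $\mathcal F$ be the union of these families.

**Lemma 1.** The trap $W_{h,b}$ is the common zero set of $\mathcal F_{h,b}$, and also of a finite subfamily.

**Proof.** The first claim follows from the definition and continuity in $\tau$. For the second, we show by induction on $\dim S$ that on any definable set $S$, a finite subfamily has the same common zeros as the whole family. We may assume that $S$ is a connected analytic manifold. Either all members vanish on $S$, or one of them has a zero set of smaller dimension in $S$, to which the induction hypothesis applies. ∎

**Lemma 2.** Let the schedule be admissible and let $Y\supset\mathbb R^p\setminus Z$. Assume that $\{k:x_k\notin Y\}$ is almost surely negligible. Then, almost surely on the event of boundedness, $J(x_k)$ converges and every accumulation point $\bar x$ satisfies $0\in D(\bar x)$. Moreover, $\bar x$ is Clarke critical unless $\bar x\in\operatorname{cl}(Y\cap Z)$.

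**Proof.** Define

$$H(x)=\operatorname{conv}\{\lim g(y_j):\ y_j\in Y,\ y_j\to x\}.$$

The set $Y$ is dense and $g$ is locally bounded. So $H$ has nonempty values, is locally bounded, and has a closed graph by Carathéodory's theorem. Also $H\subset D$.

By (2), solutions of $\dot x\in-H(x)$ satisfy $\frac d{dt}J(x(t))=-\|\dot x(t)\|^2$. If $J$ has not decreased at some positive time, the solution has been constant and $0\in H(x(0))$. The set $J(\Gamma)$ is finite.

Let $w_k=g(x_k)$ if $x_k\in Y$, and let $w_k$ be any element of $H(x_k)$ otherwise. Then $w_k\in H(x_k)$, and (1) reads $x_{k+1}=x_k-\gamma_k(w_k+e_k)$ with

$$e_k=\big(g_{I_k}(x_k)-g(x_k)\big)+\big(g(x_k)-w_k\big).$$

The first term, multiplied by $\mathbf 1_{\|x_k\|\le r}$, is a bounded martingale difference for every integer $r$. By (S1), it is negligible on almost every bounded run. On such a run the second term is bounded and supported on a negligible set. So (S2) applies. Finally, if $\bar x\notin\operatorname{cl}(Y\cap Z)$, then only limits of true gradients enter $H(\bar x)$, whence $H(\bar x)\subset\partial^cJ(\bar x)$. ∎

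## Appendix B. Proofs of Propositions 1 and 3

**Proof of Proposition 1.** Call a pair $u=(b,I)$ a *letter*. To a word $(u_k)$ associate the functions

$$X_0(c)=x_0,\qquad X_{k+1}(c)=X_k(c)-c\,\alpha_kG_{u_k}(X_k(c)). \tag{3}$$

They are analytic on $\mathbb R$, and $X_k(0)=x_0$. Let $C(\varphi)$ collect the zeros of all those functions $\varphi\circ X_k$ that are not identically zero. There are countably many finite words, so $C(\varphi)$ is countable.

A run of (1) defines the word $u_k=(s(x_k),I_k)$, for which $x_k=X_k(c)$. If $c\notin C(\varphi)$, then

$$\varphi(x_k)=0\ \Longrightarrow\ \varphi\circ X_k\equiv0. \tag{4}$$

Evaluating at $0$ gives $\varphi(x_0)=0$. ∎

**Proof of Proposition 3.** Let $\ell_k=x_k+\mathbb Rg_{I_k}(x_k)$. Call $k$ a *landing* if $\varphi(x_{k+1})=0$ and $\varphi\not\equiv0$ on $\ell_k$. If $k<k'$ are exits, the largest $j\in[k,k')$ with $\varphi\not\equiv0$ on $\ell_j$ is a landing. Thus an interval with $p+3$ exits contains $p+2$ landings.

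Fix $L$, batches $I_0,\dots,I_{L-1}$, and a set $P\subset\{0,\dots,L-1\}$ of size $p+2$. Consider the definable set of

$$(x,c,\beta)\in\mathbb R^p\times(0,\infty)\times\mathbb R^L$$

such that the run from $x$ with steps $c\beta_j$ lands at every $j\in P$. For $j\in P$, the number $c\beta_j$ is a zero of a nonzero definable analytic function determined by $x,c,\beta_0,\dots,\beta_{j-1}$. Hence the projection forgetting $(\beta_j)_{j\in P}$ has finite fibers, and the set has dimension at most

$$p+1+L-(p+2)=L-1.$$

Project onto $\beta$, and take the union over the batches and over $P$. This gives a definable set $N_L\subset\mathbb R^L$ of dimension less than $L$. Whenever $(\alpha_k,\dots,\alpha_{k+L-1})\notin N_L$, every run has at most $p+2$ exits in $[k,k+L)$.

Under (G1), almost surely $(\alpha_0,\dots,\alpha_{L-1})\notin N_L$ for all $L$, which proves the claim.

Under (G2), $N_L$ is semialgebraic, so it lies in the zero set of a polynomial $Q\ne0$. Suppose that

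$$q(t)=Q\big(t^{-a},\dots,(t+L-1)^{-a}\big)$$

vanished identically on $(0,\infty)$. Continue it analytically along a loop based at $1$ with winding number $m_j$ around each point $-j$. With $\zeta=e^{-2\pi\mathrm i a}$, we get

$$Q\big(\zeta^{m_0}1^{-a},\dots,\zeta^{m_{L-1}}L^{-a}\big)=0\quad\text{for all }m\in\mathbb Z^L.$$

Since $\zeta$ has infinite order, $Q$ vanishes on a product of infinite sets, a contradiction. So $q$ has finitely many positive zeros. Every sufficiently late interval of length $L$ therefore contains at most $p+2$ exits, and $L$ is arbitrary. ∎

## Appendix C. Power schedules do not resonate

We prove Proposition 2. If exits were frequent, some pattern of zeros of $\varphi$ would keep recurring. We show that the ideal of equations of such a pattern is invariant under steps of any size, which is incompatible with an exit.

### C.1 The field of step sizes

For $j\ge0$, let $\theta_j(t)=(t+j)^{-a}$ on $\mathbb C\setminus(-\infty,0]$, with the principal branch. Let $\Lambda$ be the ring of functions $\mathbb R[\theta_0,\theta_1,\dots]$, and let $K$ be its field of fractions. The shift $\sigma f(t)=f(t+1)$ is an endomorphism of $K$ which fixes $\mathbb R$ and sends $\theta_j$ to $\theta_{j+1}$.

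Call a real number $t$ *singular* for $f\in K$ if $f(t+\mathrm iy)$ does not stay bounded as $y\downarrow0$. **Each $f\in K$ has finitely many singular points.** Indeed, write $f$ as a quotient of polynomials in $\theta_0,\dots,\theta_\ell$. Both extend holomorphically from the upper half-plane across each component of $\mathbb R\setminus\{0,\dots,-\ell\}$. On such a component the denominator is not identically zero, and its real and imaginary parts are analytic and definable. It thus has finitely many zeros.

**Lemma 3 (Recurrence implies invariance).** For each letter $u$, let $M_u(\tau)$ be an $N\times N$ lower triangular matrix with entries in $\mathbb R[\tau]$, unit diagonal, and $M_u(0)=\mathrm{Id}$. Let $(w_j)_{j\ge0}$ be a word in which every letter that occurs does so infinitely often. Put

$$S_m=M_{w_0}(\theta_0)\cdots M_{w_{m-1}}(\theta_{m-1}).$$

If a subspace $V\subset K^N$ satisfies $S_m\sigma^m(V)\subset V$ for infinitely many $m$, then $M_{w_j}(\tau)V=V$ for all $j$ and all real $\tau$.

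**Proof.** We may assume $r=\dim V\ge1$. The $r$-th exterior powers of the $M_u$ satisfy the same hypotheses, once the basis wedges are ordered by the sums of their indices. Replacing $V$ by $\bigwedge^rV$, we may thus assume $V=Kz$.

Normalize $z$ so that its first nonzero coordinate is $1$. That coordinate is also $1$ in $S_m\sigma^mz$, so

$$z=S_m\sigma^mz\quad\text{for infinitely many }m. \tag{5}$$

We prove by induction on $i$ that $z_i\in\mathbb R$ and that the $i$-th coordinate of $(M_{w_j}(\tau)-\mathrm{Id})z$ vanishes for all $j$ and $\tau$. Assume this for the coordinates before $i$, and let $P_j(\tau)$ be that $i$-th coordinate. It involves only $z_1,\dots,z_{i-1}$. So $P_j$ is a real polynomial, it depends only on the letter $w_j$, and $P_j(0)=0$.

Suppose a vector agrees with $z$ in its first $i-1$ coordinates. Then $M_{w_j}(\theta_j)$ preserves these coordinates and adds $P_j(\theta_j)$ to the $i$-th. Starting from $\sigma^mz$, equation (5) gives

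$$z_i-\sigma^mz_i=\sum_{j<m}P_j(\theta_j).$$

The left side has at most twice as many singular points as $z_i$, whatever $m$ is. The right side is singular at $-j$ for every $j<m$ with $P_j\ne0$. So only finitely many $P_j$ are nonzero. Since letters recur, all $P_j$ vanish. Then $z_i$ is periodic and definable on a half-line, hence a real constant. ∎

The next lemma lets us give $t$ a numerical value in an identity between power series.

**Lemma 4 (One denominator suffices).** Let $y$ be a finite tuple of indeterminates. Let $\psi_1,\dots,\psi_r\in\Lambda[[y]]$ generate the ideal $\mathfrak a$ of $K[[y]]$. There is $\Delta\in\Lambda\setminus\{0\}$ such that every element of $\mathfrak a\cap\Lambda[[y]]$ is a combination of the $\psi_l$ with coefficients in $\Lambda[1/\Delta][[y]]$.

**Proof.** Order monomials by total degree, then lexicographically. The *initial monomial* of a nonzero series is the smallest one that appears in it. Let $\mathfrak b$ be the ideal generated by the $\psi_l$ in $\Lambda[[y]]$.

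The initial monomial of a nonzero element $\sum q_l\psi_l$ of $\mathfrak a$ is also that of an element of $\mathfrak b$: truncate the $q_l$ beyond its degree and clear denominators. By Dickson's lemma, there are finitely many elements of $\mathfrak b$ such that each of these monomials is divisible by one of their initial monomials. Let $\Delta$ be the product of their initial coefficients.

The initial term of a nonzero element of $\mathfrak a\cap\Lambda[1/\Delta][[y]]$ can be cancelled by subtracting one of these elements, multiplied by a monomial with coefficient in $\Lambda[1/\Delta]$. The difference stays in $\mathfrak a\cap\Lambda[1/\Delta][[y]]$, and it is zero or has a larger initial monomial. Each degree has finitely many monomials, so the repeated subtraction converges formally and gives the required combination. ∎

### C.2 Proof of Proposition 2

Translate so that $x_0=0$. Take any infinite word $(u_k)$, with $X_k$ as in (3). Call $k$ a *return* if $\varphi\circ X_k\equiv0$. Call it a *formal exit* if in addition

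$$(c,\tau)\mapsto\varphi\big(X_k(c)-\tau G_{u_k}(X_k(c))\big) \tag{6}$$

is not identically zero. By (4), for $c\notin C(\varphi)$ each exit of a run is a formal exit of its word. It suffices to show that formal exits have Banach density zero. Suppose they do not.

**Step 1: a recurrent pattern.** Mark each position of the word as a formal exit, another return, or neither. This gives a sequence $\omega$ over a finite alphabet. Take intervals whose lengths tend to infinity and in which the proportion of formal exits is bounded away from zero. Average the Dirac masses at the shifts of $\omega$ over these intervals, and take a weak limit $\mu$.

The probability measure $\mu$ is shift invariant. It gives positive mass to the sequences whose first position is marked as a formal exit. Any finite word of positive $\mu$-measure occurs infinitely often in $\omega$. By Poincaré's recurrence theorem, there is therefore a marked word $\omega'$ such that:

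* (a) position $0$ is marked as a formal exit;
* (b) every prefix of $\omega'$ occurs infinitely often in $\omega'$;
* (c) every prefix of $\omega'$ occurs infinitely often in $\omega$.

Let $(w_j)$ be its letters, and let $R\ni0$ be the set of its positions marked as returns of either kind.

**Step 2: the ideal of the pattern.** Work in the Noetherian local ring $\mathcal O=K[[x,c]]$, with maximal ideal $\mathfrak m$. Identify analytic functions with their Taylor series at the origin, and let $\sigma$ act on coefficients. Define substitution operators by

$$(M_u(\tau)\psi)(x,c)=\psi\big(x-c\tau G_u(x),\,c\big),$$

and define $S_m$ as in Lemma 3. The series $\varphi_j=S_j\varphi$ lies in $\Lambda[[x,c]]$. It is $\varphi$ evaluated after $j$ steps from $x$, with letters $w_0,\dots,w_{j-1}$ and step sizes $c\theta_0,\dots,c\theta_{j-1}$.

Let $\mathfrak a$ be the ideal of $\mathcal O$ generated by the $\varphi_j$ with $j\in R$. For some $\ell$, it is generated by those with $j\le\ell$. By (b), the prefix of $\omega'$ on $[0,\ell]$ reappears at infinitely many positions $m$. For such an $m$ and for $j\in R\cap[0,\ell]$, we have

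$$m+j\in R,\qquad S_m\sigma^m\varphi_j=\varphi_{m+j}.$$

Since $S_m\sigma^m$ is a ring endomorphism, it maps $\mathfrak a$ into $\mathfrak a$.

**Step 3: invariance.** The operator $M_u(\tau)$ sends a monomial to itself plus terms of higher degree in $c$. Order the monomial basis of $\mathcal O/\mathfrak m^d$ by the degree in $c$. The matrices of the $M_u(\tau)$ then satisfy the hypotheses of Lemma 3, and letters recur by (b).

Apply that lemma to the image of $\mathfrak a$. Since $\varphi=\varphi_0\in\mathfrak a$, we get $M_{w_0}(\tau)\varphi\in\mathfrak a+\mathfrak m^d$ for all $d$ and all real $\tau$. Krull's intersection theorem gives $M_{w_0}(\tau)\varphi\in\mathfrak a$. By Lemma 4, there is a nonzero $\Delta\in\Lambda$, independent of $\tau$, such that

$$\varphi\big(x-c\tau G_{w_0}(x)\big)=\sum_{j\in R,\ j\le\ell}q_{j,\tau}\,\varphi_j,\qquad q_{j,\tau}\in\Lambda[1/\Delta][[x,c]]. \tag{7}$$

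**Step 4: back to the original word.** The function $\Delta$ has finitely many positive zeros. By (c), we can choose a position $k$ where the prefix on $[0,\ell]$ occurs in $\omega$, so large that $t=k+\kappa$ is positive, $\Delta(t)\ne0$, and $\alpha_{k+j}=\theta_j(t)$ for all $j\ge0$.

Evaluate the coefficients of (7) at $t$, and substitute $x=X_k(c)$. The substitution is allowed because $X_k(0)=0$. Each $\varphi_j$ on the right becomes the Taylor series of $\varphi\circ X_{k+j}$, which is zero because $k+j$ is a return. By analyticity,

$$\varphi\big(X_k(c)-c\tau G_{u_k}(X_k(c))\big)=0\quad\text{for all real }c,\tau.$$

So (6) vanishes for $c\ne0$, and for $c=0$ by continuity. But $k$ is a formal exit by (a), a contradiction. ∎

## Appendix D. Proofs of the theorems

**Proof of Theorem 1.** In (i) and (ii), exclude the countable set of scales $\bigcup_{\varphi\in\mathcal F}C(\varphi)$.

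For (i), let $Y$ be the union of $\mathbb R^p\setminus Z$ and of the zero sets of the tests that vanish at $x_0$. By Proposition 1, all iterates lie in $Y$. Lemma 2 concludes.

In (ii) and (iii), Propositions 2 and 3 show that the $\varphi$-exits form a negligible set for every $\varphi\in\mathcal F$. Under (G1), this discards countably many null sets of schedules.

We first pass from the sampled batch to all batches. Fix $\varphi\in\mathcal F$ and a batch $I$. Let $e_k$ be the indicator of the event that $\varphi(x_k)=0$ and $\varphi\not\equiv0$ on $x_k+\mathbb Rg_I(x_k)$. It depends only on $I_0,\dots,I_{k-1}$. With $\nu=2^n-1$, we have

$$e_k=\nu\,e_k\mathbf 1_{I_k=I}+e_k\big(1-\nu\mathbf 1_{I_k=I}\big).$$

The first term is supported on the $\varphi$-exits, and the second is a bounded martingale difference. So $(e_k)$ is almost surely negligible by (S1).

It follows that, almost surely, for each $\varphi\in\mathcal F$ and all $k$ outside a negligible set,

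$$\varphi(x_k)=0\ \text{ and }\ s(x_k)=b\quad\Longrightarrow\quad(\varphi\circ\Phi^b_{I,\tau})(x_k)=0\ \text{ for all }I,\tau.$$

By induction on the number of compositions, the set

$$\{k:\ s(x_k)=b,\ h(x_k)=0,\ \psi(x_k)\ne0\}$$

is negligible for each $\psi\in\mathcal F_{h,b}$. Finitely many such $\psi$ define $W_{h,b}$ by Lemma 1. Hence, outside a negligible set of indices, every tie $x_k$ belongs to some $W_{h,b}\cap\{s=b\}$.

For (iii), apply Lemma 2 with $Y$ equal to the union of these sets and $\mathbb R^p\setminus Z$. For (ii), Proposition 1 and Lemma 1 show that $x_k\in W_{h,b}$ implies $x_0\in W_{h,b}$. We may therefore keep in $Y$ only the traps that contain $x_0$. ∎

**Proof of Theorem 2.** Here $J$, $J_b$ and $D$ refer to the unperturbed problem. For a test $h$ and a value $b$ of $s$, let $B_{h,b}$ be the set of $v$ for which some $x$ satisfies

$$v\in D(x),\qquad J_b(x)=J(x),\qquad h\big(x+\tau(v-\nabla J_b(x))\big)=0\ \text{ for all }\tau\in\mathbb R. \tag{8}$$

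This set is definable. Let $B$ be the union of the $B_{h,b}$.

Let $\bar x$ be an artificial accumulation point for the perturbed problem. By Theorem 1 and Lemma 2, we have $v\in D(\bar x)$, and some trap $W_{h,b}$ of the perturbed program is active at $\bar x$. Continuity gives $J_b(\bar x)=J(\bar x)$. Invariance of the closed set $W_{h,b}$ under full-batch steps gives the last condition in (8). Thus $v\in B$.

It remains to show that each $B_{h,b}$ has empty interior. Otherwise, there is a $C^2$ map $v\mapsto x(v)$ satisfying (8) on an open ball. Write $X$ for its Jacobian. Both $v$ and $\nabla J_b(x(v))$ belong to $D(x(v))$. Applying (2) to the images of segments, and using continuity, we get

$$X^\top\big(v-\nabla J_b(x(v))\big)=0.$$

So $x(v)$ is the gradient of $v\mapsto\langle v,x(v)\rangle-J_b(x(v))$, and $X$ is symmetric.

Fix a point of the ball, and put $A=\nabla^2J_b(x(v))$ there. The map

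$$v\mapsto x(v)+\tau\big(v-\nabla J_b(x(v))\big)$$

has Jacobian $X+\tau(\mathrm{Id}-AX)$. In the orthogonal decomposition $\operatorname{im}X\oplus\ker X$, this matrix is

$$\begin{pmatrix}X_1+\tau(\mathrm{Id}-A_{11}X_1)&0\\-\tau A_{21}X_1&\tau\,\mathrm{Id}\end{pmatrix},$$

with $X_1$ invertible. It is invertible for small $\tau\ne0$, so the image of the map has nonempty interior. By (8), that image lies in $\{h=0\}$. This is impossible for a nonzero analytic function. ∎

**Proof of Theorem 3.** Each coordinate $q$ of each $g_i$ is semialgebraic. It therefore satisfies an identity

$$\sum_{l=0}^dP_l(x)\,q(x)^l=0\quad\text{on }\mathbb R^p,$$

with polynomials $P_l$, $d\ge1$ and $P_d\ne0$. Outside a closed semialgebraic set with empty interior, $J$ is $C^1$ and $g=\nabla J$. Choose a nonzero polynomial $h$ that vanishes on this set and is divisible by all the leading coefficients $P_d$.

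Fix $x_0$ with $h(x_0)\ne0$, and fix the first $k$ batches. The iterates are semialgebraic functions of $c$. If $h(x_k)$ vanished for infinitely many $c$, it would vanish on an interval $(c_0,c_0+\epsilon)$. Let $F$ be the field of right germs at $c_0$ of semialgebraic functions of $c$. By Chevalley's extension theorem, $F$ has a valuation ring $O\supset\mathbb R[c]$ whose maximal ideal $\mathfrak n$ contains $c$.

We claim that $x_j\in x_0+\mathfrak n^p$ for $j\le k$, where $\mathfrak n^p$ denotes $p$-tuples of elements of $\mathfrak n$. If this holds for $j$, then $P_d(x_j)\in P_d(x_0)+\mathfrak n$ is a unit of $O$. So $q(x_j)$ is integral over $O$, and it lies in $O$ because valuation rings are integrally closed. Hence the coordinates of $x_{j+1}-x_j=-c\alpha_jg_{I_j}(x_j)$ lie in $\mathfrak n$, which proves the claim.

In particular, $h(x_k)\in h(x_0)+\mathfrak n$ is nonzero in $F$, a contradiction. So for all but countably many $c$, no run meets $Z=\{h=0\}$. The proof of Lemma 2 now applies with $Y=\mathbb R^p\setminus Z$, taking for $D$ the convex hull of the average of the given conservative fields. ∎
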